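\documentclass[aps,pre,twocolumn,amsfonts,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A Short Proof of Patchwork Sampling without Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kürsten and Behn confine a non-reversible Markov chain to a patch of its state space by rejecting every attempted exit and reversing the direction of time. Their main result is that the confined process is ergodic and samples the original stationary distribution conditioned on the patch.
We prove this in two short steps, keeping the direction of time as part of the state, as is done for lifted Markov chains.
Stationarity reduces to the remark that the predecessor of a state lies either inside or outside the patch. Irreducibility follows by reading paths backwards. No entrance or exit distributions are needed.
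The argument also gives the weights of the patches and covers non-strict truncation.
In the appendix we treat general state spaces and find exactly which patches are admissible.
\end{abstract}
\maketitle

\section{Introduction}

A simulation of finite length says little about the parts of state space that the dynamics seldom reaches. One remedy is to divide the space into patches, to simulate each patch separately, and to combine the time averages with suitable weights. This requires a process that stays in one patch and visits its states in the correct proportions. We first recall the constructions that bear on this problem.

With detailed balance it is enough to reject all steps that leave the patch \cite{Kelly79}. Without detailed balance this rule generally gives the wrong distribution, see e.g.\ Sec.~13.1 of \cite{Landim19}. Nonequilibrium umbrella sampling therefore restarts an escaping trajectory from an entrance distribution, which has to be determined self-consistently \cite{WBD07, DMTKW18}.

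In the patchwork sampling of Kürsten and Behn \cite{KB16} the exit is rejected and the simulation continues in the opposite direction of time. Their proof of correctness, the only one we have found in the literature, studies the entrance points and the exit points of the forward, the backward, and the confined process. It involves six auxiliary chains, four kernels given by sums over excursions of all lengths, and three pairs of fixed point equations. The uniqueness of the last fixed point is asserted there without argument.

A direction variable that flips upon rejection is the basic device of lifted Monte Carlo methods \cite{Horowitz91, Gustafson98, DHN00, TCV11}, and we take it from there. The closest constructions are the sampler of Ma et al.\ \cite{MFCW19}, which passes to an adjoint dynamics after each rejection, and the general lifted chain in Sec.~3.3 of Andrieu and Livingstone \cite{AL21}. The usual analysis establishes a symmetry of the lifted chain, called skew detailed balance, and deduces stationarity from it \cite{TCV11, AL21, GM24}. Once the process of \cite{KB16} is recognized as a lifted chain, its stationary measure can be obtained in that way too, so this part of the result is not new. Ergodicity is a separate matter, studied for other lifted samplers in \cite{HMSW20, Thin20}. For instance, Theorem~6 of \cite{Thin20} assumes that every point of the support can be proposed in a single step, which already excludes nearest neighbor walks.

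In this paper we give a direct proof of the whole statement of \cite{KB16}. One application of the law of total probability takes the place of the excursion analysis, and it also bypasses skew detailed balance. The only result quoted in the proof is the textbook ergodic theorem for countable Markov chains.

Section~\ref{sec:timereversal} fixes the notation. Section~\ref{sec:rev} introduces the patches and shows the idea in the reversible case. Section~\ref{sec:non-rev} contains the theorem, its proof, its consequences, and two examples. The appendix, which is not needed for the proof, extends the theorem.

\section{Time Reversal\label{sec:timereversal}}

Let $x_t$, $t\in\mathbb{Z}$, be a stationary, irreducible Markov chain on a countable set $X$. Its stationary distribution $\Pi$ is positive everywhere. For a direction of time $s=\pm1$ put
\begin{align}
	P_s(y|x)=\Pr(x_{t+s}=y\,|\,x_t=x),
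\end{align}
which does not depend on $t$. Thus $P_+$ and $P_-$ are the transition probabilities of the forward and of the backward chain, and
\begin{align}
	\Pi(x)P_s(y|x)=\Pr(x_t=x,\ x_{t+s}=y)
	\label{eq:pair}
\end{align}
for every $t$. We call a step possible if it has positive probability. By Eq.~\eqref{eq:pair}, a forward step from $x$ to $y$ is possible if and only if a backward step from $y$ to $x$ is.

We use the ergodic theorem in the following form, see Chap.~3 of \cite{Bremaud99}. If an irreducible Markov chain $u_t$ on a countable set has a stationary distribution $\mu$, then it has no other, and for every initial state and every $\mu$-integrable function $f$, almost surely,
\begin{align}
	\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}f(u_t)=\langle f\rangle_\mu .
	\label{eq:lln}
\end{align}
Here $\langle f\rangle_\mu$ is the mean of $f$ under $\mu$. Aperiodicity is not required.

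\section{Reversible Processes\label{sec:rev}}

Following \cite{KB16}, a partition of $X$ into nonempty patches $X_1,\dots,X_N$ is called ergodic if the forward chain can get from any point of a patch to any other point of that patch without leaving it. We fix a patch $A=X_j$ of such a partition. We assume $N\ge2$, since for $N=1$ nothing is ever rejected and the ergodic theorem applies to $x_t$ itself.

Suppose that exits from $A$ are simply rejected. Put the mass $\Pi(x)$ on each $x\in A$ and perform one step. A point $y\in A$ receives the mass $\Pr(x_{-1}\in A,\ x_0=y)$ from accepted steps and retains the mass $\Pr(x_{1}\notin A,\ x_0=y)$ from rejected ones. For a reversible chain we may replace $x_1$ by $x_{-1}$ in the second expression, and then the two contributions add up to $\Pi(y)$. This is the truncation result of \cite{Kelly79}.

\section{Non-reversible Processes\label{sec:non-rev}}

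The preceding computation shows what goes wrong without detailed balance. The point $y$ misses the mass whose \emph{past} lies outside $A$, while rejection returns the mass whose \emph{future} lies outside $A$. For the backward chain the roles are exchanged. Each of the two chains therefore rejects exactly what the other one misses.

The truncated process $z_t$ of \cite{KB16} is defined as follows, where $s_t$ denotes its current direction of time. Given $(z_t,s_t)$, draw a proposal $y_t$ from $P_{s_t}(\cdot|z_t)$ and set
\begin{align}
	(z_{t+1},s_{t+1})=
	\begin{cases}
		(y_t,\ s_t) & \text{if } y_t\in A,\\
		(z_t,\,-s_t) & \text{if } y_t\notin A.
	\end{cases}
	\label{eq:rule}
\end{align}
The pair $(z_t,s_t)$ is a Markov chain on $A\times\{+,-\}$.

\medskip
\noindent\textbf{Theorem.} \emph{The chain \eqref{eq:rule} has the unique stationary distribution
\begin{align}
	\mu(x,s)=\frac{\Pi(x)}{2\,\Pi(A)},
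	\label{eq:mu}
\end{align}
and Eq.~\eqref{eq:lln} holds for $u_t=(z_t,s_t)$ from every initial state. In particular, $z_t$ samples the conditional distribution $\Pi(\cdot|A)$, it does so in each direction of time separately, and each direction is used half of the time.}

\medskip
\noindent\emph{Proof.} By the ergodic theorem it suffices to show that $\mu$ is stationary and that the chain is irreducible.

Put the mass $\Pi(x)$ on each state $(x,s)$. The state $(y,s)$ is reached either by an accepted step in direction $s$, or by a rejected step from $y$ in direction $-s$. By Eq.~\eqref{eq:pair} it receives the mass
\begin{align}
	&\sum_{x\in A}\Pi(x)P_s(y|x)+\sum_{x\notin A}\Pi(y)P_{-s}(x|y)\notag\\
	&=\Pr(x_{-s}\in A,\ x_0=y)+\Pr(x_{-s}\notin A,\ x_0=y)\notag\\
	&=\Pi(y).
	\label{eq:balance}
\end{align}
Hence $\mu$ is stationary.

The states of $A\times\{+\}$ communicate because the partition is ergodic. Reading the connecting paths backwards, so do the states of $A\times\{-\}$. Since $x_t$ is irreducible and $A\neq X$, there is a possible forward step out of $A$ and a possible forward step into $A$. The first allows a flip from $+$ to $-$. The second, read backwards, allows a flip from $-$ to $+$. Hence the chain is irreducible.\hfill$\square$

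\medskip
Note that Eq.~\eqref{eq:balance} needs a relation between the two directions only for steps across the boundary of $A$. It would survive any change of $P_-$ on $A\times A$ that keeps $P_-$ stochastic and $\Pi$ stationary. Skew detailed balance, which matches every interior step with its reverse, is thus more than the problem requires.

To combine the patches one needs the weights $\Pi(X_j)$. Let $n_{kj}(T)$ and $\tilde n_{kj}(T)$ count the forward and the backward proposals into $X_k$, $k\neq j$, among the first $T$ steps of the simulation on $X_j$. The triple $(z_t,s_t,y_t)$ is a Markov chain on the states $(x,s,y)$ with $x\in X_j$ and $P_s(y|x)>0$. It is irreducible, because every pair $(x,s)$ can be reached and each of its possible proposals can then be drawn. By the theorem it has the stationary distribution
\begin{align}
	\mu(x,s)P_s(y|x)=\frac{\Pr(x_0=x,\ x_s=y)}{2\,\Pi(X_j)} .
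\end{align}
Let $J_{kj}=\Pr(x_0\in X_j,\ x_1\in X_k)$, which also equals $\Pr(x_0\in X_k,\ x_{-1}\in X_j)$. The ergodic theorem for the triples on $X_j$ and on $X_k$ gives, almost surely,
\begin{align}
	\frac{n_{kj}(T)}{T}\to\frac{J_{kj}}{2\,\Pi(X_j)},\qquad
	\frac{\tilde n_{jk}(T)}{T}\to\frac{J_{kj}}{2\,\Pi(X_k)} .
\end{align}
Whenever $J_{kj}>0$ we obtain the estimator of \cite{KB16},
\begin{align}
	\lim_{T\to\infty}\frac{\tilde n_{jk}(T)}{n_{kj}(T)}=\frac{\Pi(X_j)}{\Pi(X_k)} .
\end{align}
Such pairs $(j,k)$ connect all patches, since $x_t$ is irreducible. The ratios and the normalization therefore determine all weights, and with them $\Pi=\sum_j\Pi(X_j)\,\Pi(\cdot|X_j)$.

The same proof covers the non-strict truncation that is stated without proof in \cite{KB16}. There an exit from $A$ is accepted with probability $c\in(0,1)$, all other steps are accepted, and each rejection reverses time. Let $w=1$ on $A$ and $w=c$ elsewhere, and let $m(x,y)=\min\{w(x),w(y)\}$. A proposal from $x$ to $y$ is then accepted with probability $m(x,y)/w(x)$. If each state $(x,s)$ carries the mass $w(x)\Pi(x)$, accepted and rejected steps bring to $(y,s)$ the mass
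\begin{align}
	&\sum_{x\in X}\Pr(x_{-s}=x,\ x_0=y)\notag\\
	&\quad\times\big\{m(x,y)+[w(y)-m(x,y)]\big\}=w(y)\Pi(y).
\end{align}
The chain is irreducible on $X\times\{+,-\}$, since every possible step can be accepted and every exit from $A$ can be rejected. Its position therefore samples the distribution proportional to $w\Pi$.

\subsection{Examples}

Consider a walk on a ring of $L$ sites that moves by $+1$ with probability $p\in(0,1)$ and by $-1$ with probability $q=1-p$. Here $\Pi$ is uniform. Let $A=\{1,\dots,\ell\}$ with $2\le\ell\le L-2$. Plain rejection yields a distribution proportional to $(p/q)^x$, which is wrong unless $p=q$. Now arrange the states of the chain \eqref{eq:rule} in the cyclic order
\begin{align*}
	(1,+),\dots,(\ell,+),(\ell,-),\dots,(1,-),
\end{align*}
as in \cite{DHN00}. The chain advances in this order with probability $p$ and retreats with probability $q$. It is the original walk on a ring of $2\ell$ sites, so its stationary distribution is uniform.

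The second example shows that ergodicity has to be understood in terms of time averages. Let $X=\{1,2,3,4\}$. The steps $1\to2$ and $2\to3$ are certain, and from each of the states $3$ and $4$ the chain moves to $1$ or $4$ with equal probability. This chain is irreducible and aperiodic, $\Pi$ is uniform, and the partition into $A=\{1,2,3\}$ and $\{4\}$ is ergodic. The chain \eqref{eq:rule} runs cyclically through the three sets
\begin{align*}
	\{(2,+),(2,-)\},\ \{(3,+),(1,-)\},\ \{(1,+),(3,-)\}.
\end{align*}
If $z_0=2$, then $z_t=2$ exactly when $t$ is a multiple of three, and the law of $z_t$ has no limit. This cannot happen if $P_+(x|x)>0$ for some $x\in A$, because the chain \eqref{eq:rule} is then aperiodic.

\section{Conclusion}

Patchwork sampling works because, at each point of a patch, the flow rejected in one direction of time equals the inflow that truncation removes in the other direction. Equation~\eqref{eq:balance} expresses this for a single time step, so whole excursions never have to be considered. Together with a direct check of irreducibility it gives uniqueness of the stationary distribution, convergence of time averages from every initial state, and consistency of the estimated weights.

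\appendix
\section{General State Spaces and Admissible Patches}

An extension to Harris chains is mentioned without proof in \cite{KB16}. We supply one here and weaken the condition on the patch at the same time.

Let $\Pi$ be a probability measure on a measurable space $X$, and let $P_\pm$ be Markov kernels whose flows $J_s(B,C)=\int_B\Pi(\mathrm{d}x)P_s(C|x)$ satisfy
\begin{align}
	J_s(B,C)=J_{-s}(C,B)
	\label{eq:flows}
\end{align}
for all measurable $B$ and $C$. On a standard Borel space every kernel $P_+$ with stationary distribution $\Pi$ has such a partner $P_-$, namely the conditional law of $x_{-1}$ given $x_0$. We assume $J_+(A,X\setminus A)>0$, which is automatic for a positive Harris chain if $0<\Pi(A)<1$.

Call $A$ connected if $J_+(B,C)+J_+(C,B)>0$ for every division of $A$ into two sets $B$ and $C$ of positive measure. This holds in particular if, from every point of $A$, the forward chain can reach every subset of $A$ of positive measure without leaving $A$. Indeed, a path from $B$ to $C$ inside $A$ contains a step from $B$ to $C$.

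We claim that $\mu(B\times\{s\})=\Pi(B)/[2\Pi(A)]$ is stationary for the chain \eqref{eq:rule}, and that Eq.~\eqref{eq:lln} holds for every integrable $f$ and $\mu$-almost every initial state if and only if $A$ is connected.

Stationarity follows as before. By Eq.~\eqref{eq:flows} we have, for $B\subset A$,
\begin{align}
	J_s(A,B)+J_{-s}(B,X\setminus A)=J_{-s}(B,X)=\Pi(B).
\end{align}

For the time averages we use the Markov chain form of Birkhoff's theorem \cite{HL03, DMPS18}: if $\mu$ is stationary and every absorbing set has measure $0$ or $1$, then Eq.~\eqref{eq:lln} holds for every integrable $f$ and $\mu$-almost every initial state.

Let $A$ be connected, let $D$ be absorbing, and put $D_s=\{x:(x,s)\in D\}$. The stationary chain almost surely does not leave $D$. Since $\mu(D)$ is conserved, it almost surely does not enter $D$ either. Applied to accepted steps this gives
\begin{align}
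	J_s(D_s,A\setminus D_s)=J_s(A\setminus D_s,D_s)=0 .
\end{align}
By Eq.~\eqref{eq:flows} and connectedness, each $D_s$ is null or has full measure in $A$. A flip from $+$ to $-$ has positive probability. If exactly one of $D_+$ and $D_-$ had full measure, such a flip would almost surely leave or enter $D$. Hence $\mu(D)$ is $0$ or $1$, as required. Conversely, suppose that $A$ splits into sets $B$ and $C$ of positive measure with no flow between them. From almost every starting point in $B$ the process then stays in $B$, so Eq.~\eqref{eq:lln} fails for the indicator of $B$. This proves the claim.

For connected $A$, taking expectations in Eq.~\eqref{eq:lln} with bounded $f$ shows that $\mu$ is the only stationary distribution that is absolutely continuous with respect to $\mu$. Exceptional null sets cannot be avoided in general, because Eq.~\eqref{eq:flows} allows $P_-$ to be altered on a null set.

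They disappear if, for all $x\in A$, the measures $P_\pm(\cdot|x)$ have densities with respect to $\Pi$ and $P_+(A|x)>0$. Until its first accepted step the chain alternates between $(x,+)$ and $(x,-)$, so such a step occurs almost surely. The state just after it has a density with respect to $\mu$. By the strong Markov property Eq.~\eqref{eq:lln} then holds from every initial state, and $\mu$ is the only stationary distribution. This covers the Euler-Maruyama scheme with nondegenerate additive noise, provided that the scheme has a stationary distribution and $P_-$ is its exact reversal, given by Bayes' formula.

Finally, for an irreducible chain on a countable space only the empty set is null. The theorem of Sec.~\ref{sec:non-rev} therefore holds for a nonempty patch $A\neq X$ if and only if the possible steps inside $A$ connect it when their orientation is ignored. This is weaker than the requirement of \cite{KB16}. For example, it admits an arc of the ring with $p=1$.

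\end{document}
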